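# The Critical Radius for Gradient Explosion in Deep ReLU Networks Near Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of gradient descent for deep ReLU networks rely on the network being Lipschitz in its weights near a random initialization, with a constant polynomial in the depth $L$. For width $m$, existing results guarantee this when each layer moves by at most $\rho\sqrt m$ in spectral norm, where $\rho=\widetilde O(L^{-9/2})$. We determine how far the property extends: the critical relative radius is $\rho=L^{-21/8}$, up to powers of $\log L$. Below it, the Lipschitz constant is $O(L^{3/2}\log L)$, uniformly over all inputs. Above it, a rank-one change of each layer produces a gradient of norm at least $c\rho\exp(cL\rho^{8/21})$, although the output stays the same and the hidden features move by only $O(\rho^{4/7})$. The key technical step is an analysis of how many activations a weight perturbation can control independently.

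## 1 Introduction

Much of the theory of over-parameterized networks takes place in a ball around the random initialization. One shows that gradients are controlled throughout the ball, and then that training never leaves it [1, 7, 22]. The size of the ball determines the required width. Multiplying the norms of the layers gives bounds exponential in the depth, so polynomial bounds must exploit cancellation between layers.

Li, Lei, Guo and Ying [14] make such a bound a central part of their generalization analysis. They prove that the output moves by $\widetilde O(L^2R)$ when each layer moves by $R$. For a finite set of inputs they need $R/\sqrt m=\widetilde O(L^{-5})$, and for the whole sphere they need $m=\widetilde\Omega(L^{11}dR^2)$. They suggest investigating whether polynomial bounds persist far from initialization.

Some restriction is necessary, because rescaling all layers causes exponential growth once $R/\sqrt m\gg 1/L$. Between the two scales, a perturbation is too small to change the size of the signal, but it can switch many activations. This leads to the following question:

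*At what distance from initialization do exploding gradients first appear?*

| | Relative radius $R/\sqrt m$ | Inputs | Dependence on $L$ |
|---|---|---|---|
| Zou et al. [22] | $\widetilde O(L^{-11})$ | finite set | polynomial |
| Allen-Zhu et al. [1] | $\widetilde O(L^{-9/2})$ | finite set | polynomial |
| Li et al. [14] | $\widetilde O(L^{-5})$ | finite set | polynomial |
| Li et al. [14] | $\widetilde O(L^{-11/2}d^{-1/2})$ | sphere | polynomial |
| **Theorem 1** | $O(L^{-21/8}\log^{-5}L)$ | sphere | polynomial |
| **Theorem 2** | $\Omega(L^{-21/8}\log^{3}L)$ | any fixed input | superpolynomial |

*Table 1: Stability under weight perturbations. Here $d$ is the input dimension. Both theorems assume $m\ge L^5$, and Theorem 1 also assumes $m\gtrsim dL\log L$.*

We answer this question up to logarithmic factors. Our contributions are as follows.

1. We prove polynomial Lipschitzness, uniformly over the sphere, up to relative radius $L^{-21/8}$. For $R\ge1$, the width needed is $\widetilde O(L^{21/4}R^2+dL)$.
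2. We prove that the exponent $21/8$ is optimal, by constructing networks just outside this radius with exploding gradients. To our knowledge, rescaling was the only obstruction known before.
3. We identify the mechanism. A perturbation of relative size $\rho$ can prescribe the activations of a fraction $\kappa\asymp\rho^{4/7}$ of the neurons. This freedom suffices to double a tangent vector every $O(\kappa^{-2/3})$ layers.

## 2 Related Works

### 2.1 Perturbations of the weights

The closest results are in Section 8 of Allen-Zhu, Li and Song [1] and Appendix A of Li et al. [14], which also builds on [22]. These works bound the number of switched activations in each layer and then allow an arbitrary set of that size. We borrow their device of splitting vectors into sparse pieces. Estimates of this type support the classification guarantees in [7, 14]. Zhou et al. [21] obtain regression guarantees at width polynomial in the depth. For smooth activations, the bounds in [19] depend exponentially on $L$.

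### 2.2 Jacobians of random networks

Pennington et al. [17] and Hanin and Nica [13] study Jacobians at the initialization itself. Geuchen et al. [11] and Dirksen et al. [8] bound the Lipschitz constant with respect to the input, with the weights fixed. Soleymani et al. [18] exhibit exponential Lipschitz constants caused by normalization layers. In our setting there is no normalization, and the perturbation may depend on all the initial weights.

### 2.3 Techniques

Our upper bound adapts chaining with brackets [16]. It uses the potential of online ridge regression [2], the encoding of a function by a learner's mistakes [3], and the Lindström–Gessel–Viennot lemma [10, 15]. The lower bound combines Gordon's inequality [12] with convex duality, as in [20], and uses Gaussian conditioning as in [4]. Standard concentration inequalities and net estimates can be found in [5, 9].

## 3 Preliminaries

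**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide such constants, and $\widetilde O,\widetilde\Omega$ also hide logarithms. The coordinate projection onto a set $S$ is $P_S$.

Let $\sigma(t)=\max\{t,0\}$. For $x\in S^{d-1}$ and $W=(W^1,\dots,W^L)\in\mathbb R^{m\times d}\times(\mathbb R^{m\times m})^{L-1}$, we consider the network of [14]:
$$
h_W^0(x)=x,\qquad h_W^l(x)=\sqrt{2/m}\,\sigma\big(W^lh_W^{l-1}(x)\big),\qquad f_W(x)=a^\top h_W^L(x).
$$

**Assumption 1 (Symmetric initialization).** The width $m$ is even. The entries of $W^1(0),\dots,W^{L-1}(0)$ and of the first $m/2$ rows of $W^L(0)$ are independent standard Gaussians. For $i\le m/2$, row $i+m/2$ of $W^L(0)$ equals row $i$, and the fixed output weights satisfy $a_{i+m/2}=-a_i\in\{\pm1\}$.

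**Assumption 2.** We have $m\ge L^5$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant.

Both assumptions are in force throughout.

**Definition 1.** Let $\mathcal B_R=\{W:\max_l\|W^l-W^l(0)\|\le R\}$, and set
$$
\operatorname{Lip}(R)=\sup_{x\in S^{d-1}}\ \sup_{W\ne\widetilde W\in\mathcal B_R}\frac{|f_W(x)-f_{\widetilde W}(x)|}{\max_l\|W^l-\widetilde W^l\|}.
$$

## 4 Main Results

Section 4.1 gives the upper bound and Section 4.2 the lower bound. Section 4.3 combines them.

### 4.1 Lipschitzness analysis

**Theorem 1.** Suppose $m\ge CdL\log L$, and let
$$
\mathcal W_0=\Big\{W:\ \sum_{l=1}^L\|W^l-W^l(0)\|^2\le\frac{m}{72\,L^{17/4}\log^{10}L}\Big\}.
$$
With probability at least $1-e^{-cm/L}$, for all $x\in S^{d-1}$ and $W,\widetilde W\in\mathcal W_0$,
$$
|f_W(x)-f_{\widetilde W}(x)|\le\sqrt m\,\|h^L_W(x)-h^L_{\widetilde W}(x)\|\lesssim\sqrt L\log L\sum_{l=1}^L\|W^l-\widetilde W^l\|.
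$$
In particular, $\operatorname{Lip}(R)\lesssim L^{3/2}\log L$ whenever $m\ge72L^{21/4}(\log L)^{10}R^2$.

**Remark 1 (Proof sketch).** The Jacobians tolerate arbitrary switches of about $m/\sqrt L$ neurons in the whole network. Near the critical radius, our bound on the number of switches is much larger than this, so counting does not suffice. We show that most switches are determined by little information.

We start with the neurons that are clearly active and add the others in rounds, halving the activation threshold each time. A round adds at most about $q$ neurons, and the added set is specified by a code of length $p$. The outgoing weights of these neurons have not yet been used, so they are still independent Gaussians. As a result, the round changes our Jacobian bound by a relative amount $\widetilde O(\sqrt{Lpq}/m)$. A determinant estimate, proved by counting disjoint paths, bounds $p$. The details are in Appendices A and B.

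### 4.2 Gradient explosion

**Theorem 2.** Fix $x\in S^{d-1}$ and $L^{-21/8}\le\rho\le1$. With probability at least $1-e^{-cm/L^3}$, there is a $W$ with the following properties.

1. Every $W^l-W^l(0)$ has rank at most one and norm less than $\rho\sqrt m$.
2. We have $f_W(x)=f_{W(0)}(x)=0$ and $\max_l\|h^l_W(x)-h^l_{W(0)}(x)\|\lesssim\rho^{4/7}$.
3. No preactivation at $x$ vanishes, and
$$
\Big\|\frac{\partial f_W(x)}{\partial W^1}\Big\|\ge c\rho\exp\big(cL\rho^{8/21}\big).
$$

**Remark 2 (Origin of the exponent).** Switching the fraction $\kappa$ of a layer that is closest to the threshold takes a displacement of norm $\kappa^{3/2}$. Perturbations of the preceding layers can supply this displacement with a gain of $\kappa^{-1/4}$. Hence $\rho\asymp\kappa^{7/4}$ suffices to prescribe these activations (Lemma 5).

Over $k$ layers, suitable switches give a unit tangent vector a component of size $k\kappa$ along a backpropagated direction. The next $k$ layers amplify that component by $\sqrt k$. The vector therefore doubles when $k^{3/2}\kappa$ is a large constant (Lemma 6). Taking $k\asymp L$ gives $\kappa\asymp L^{-3/2}$ and $\rho\asymp L^{-21/8}$. The proof is in Appendix C.

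### 4.3 The critical radius

Substituting into the two theorems gives the threshold.

**Corollary 1.** Suppose $m\ge CdL\log L$. With probability at least $1-e^{-cm/L^3}$,
$$
\operatorname{Lip}\Big(\frac{c\sqrt m}{L^{21/8}\log^5L}\Big)\lesssim L^{3/2}\log L,
\qquad
\operatorname{Lip}\Big(\frac{\sqrt m\,\log^3L}{L^{21/8}}\Big)\ge\exp\big(c\log^{8/7}L\big).
$$

For fixed $0<\alpha<21/8$ and large $L$, Theorem 2 also gives $\operatorname{Lip}(\sqrt m\,L^{-\alpha})\ge\exp(cL^{1-8\alpha/21})$.

**Remark 3 (Frobenius balls).** Optimization analyses often confine the iterates to a ball in the Frobenius norm of all the weights. The set $\mathcal W_0$ contains such a ball of radius $c\sqrt m\,L^{-17/8}\log^{-5}L$. The point in Theorem 2 is at Frobenius distance at most $\rho\sqrt{Lm}$. The critical Frobenius radius is therefore $\sqrt m\,L^{-17/8}$, up to powers of $\log L$.

**Remark 4 (Comparison).** For $R\ge1$, Theorem 1 replaces the width $\widetilde\Omega(L^{11}dR^2)$ in the uniform output bound of [14] by $\widetilde\Omega(L^{21/4}R^2+dL)$. It also compares any two points of the ball, whereas that bound compares a point with the center. For a single input, the radius in [1] corresponds to width $\widetilde\Omega(L^9R^2)$. By Theorem 2, no polynomial gradient bound on all of $\mathcal B_R$ can have an exponent below $21/4$.

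## 5 Conclusion and Future Work

We showed that exploding gradients first appear at relative distance $L^{-21/8}$ from initialization, up to logarithms. They are caused by coordinated switches of a vanishing fraction of the activations.

Three questions remain. We have not proved an upper bound matching the growth rate $\rho^{8/21}$ above the threshold. The logarithmic gap in Corollary 1 is open. Finally, Theorem 2 concerns the worst point of the ball, and we do not know whether gradient descent can be led to such a point.

## A Technical Lemmas

Let $A_l=\sqrt{2/m}\,W^l(0)$ and $\lambda=\log L$, and fix $x$. In Appendices A and B we replace $A_L$ by an independent matrix with i.i.d. $\mathcal N(0,2/m)$ entries. The actual last layer returns at the end of Appendix B.

Number the $N=Lm$ neurons layer by layer. For vectors in $\mathbb R^N$, a subscript $l$ denotes a layer and a subscript $i$ a coordinate. Let $\iota=(A_1x,0,\dots,0)$. Let $\mathbf A\in\mathbb R^{N\times N}$ have block $(l,l-1)$ equal to $A_l$ for $2\le l\le L$, and all other blocks zero. For a set $D\subseteq[N]$ of active neurons, define
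$$
M_D=(I-\mathbf AP_D)^{-1},\qquad K_D=M_D\mathbf A .
$$
The blocks of $M_D$ are the Jacobians between layers. We have $M_D=I+K_DP_D$ and
$$
M_{D'}-M_D=K_{D'}(P_{D'}-P_D)M_D,\qquad K_{D'}-K_D=K_{D'}(P_{D'}-P_D)K_D. \tag{1}
$$

Set $s=\lfloor m/(L\lambda)\rfloor$ and
$$
\|v\|_*=\max_{|S|=s}\frac{\|P_Sv\|}{\sqrt s},\qquad \nu(D)=\max_{|S|=|S'|=s}\|P_SK_DP_{S'}\|.
$$
Fewer than $s$ coordinates of $v$ exceed $\|v\|_*$ in modulus. Splitting sets into pieces of size $s$ gives $\|P_Uv\|\le\sqrt{|U|+s}\,\|v\|_*$ and
$$
\|P_UK_DP_V\|\le\sqrt{\lceil |U|/s\rceil\lceil |V|/s\rceil}\;\nu(D),\qquad
\|K_DP_Vv\|_*\le\lceil |V|/s\rceil\,\nu(D)\|v\|_*. \tag{2}
$$

Let $\mathcal V$ be the union, over all supports of size $s$, of $1/2$-nets of the corresponding unit spheres. We can take $|\mathcal V|\le(5eN/s)^s\le e^{3m/L}$. Maximizing a seminorm over $\mathcal V$ instead of over all $s$-sparse unit vectors loses at most a factor of two.

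We use the following exponential martingale bound. If each $Y_k$ is centered Gaussian given the past, with conditional variance $s_k^2$, then
$$
\mathbb P\Big(\big|\textstyle\sum_kY_k\big|> b\sqrt{2t},\ \sum_ks_k^2\le b^2\Big)\le2e^{-t}. \tag{3}
$$

Our parameters are
$$
\theta=L^{-9/8}\lambda^{-3},\qquad r=\frac{\theta}{L\lambda^2},\qquad \tau_j=\frac{2^{-j}\theta}{\sqrt m},\qquad n_j=\Big\lceil2^{4j/3}\frac mL\Big\rceil .
$$
If $D$ has $m_l$ neurons in layer $l$, its *excess* is the maximum of $\sum_{l\in I}(2m_l/m-1)$ over intervals $I$ of layers.

### A.1 Properties of the initialization

Define $\bar z$ and $D_0$ layer by layer through
$$
\bar z=\iota+\mathbf AP_{D_0}\bar z,\qquad D_0=\{i:\bar z_i\ge5\tau_0\}.
$$

**Lemma 1.** There is an absolute $C_0\ge1$ such that, with probability at least $1-e^{-cm/L}$:

- (a) every layer of $P_{D_0}\bar z$ has norm in $[1/2,2]$;
- (b) $D_0$ has excess at most $1/2$;
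- (c) $\nu(D_0)\le\nu_0:=C_0L^{-1/2}$.

*Proof.* Put $\bar h=P_{D_0}\bar z$ and $\bar h_0=x$. We can write $\bar z_l=\|\bar h_{l-1}\|g_l$ with independent $g_l\sim\mathcal N(0,2I/m)$. Each $\|\sigma(g_l)\|^2$ is an average of $m$ independent subexponential variables of mean one.

By Bernstein's inequality, with probability $1-e^{-cm/L}$, each $\|\sigma(g_l)\|^2-1$ has modulus at most $L^{-1/2}/10$, and their sum over any interval has modulus at most $1/10$. The products of $\|\sigma(g_l)\|^2$ over intervals then lie in $[3/4,4/3]$. Thresholding removes at most $25\theta^2\ll1/L$ from the squared norm in each layer. This proves (a). Since $D_0\subseteq\{i:g_i>0\}$, Hoeffding's inequality gives (b).

For (c), fix $u,v\in\mathcal V$, and let $y=K_{D_0}v$ and $w=v+P_{D_0}y$. Then $y_1=0$ and $y_l=A_lw_{l-1}=\|w_{l-1}\|g_l'$, where $g'_l\sim\mathcal N(0,2I/m)$ is independent of the earlier layers. Given those layers, the pairs $(g_{l,i},g'_{l,i})$ are i.i.d. and invariant under a joint sign change. Hence the variables
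$$
X_l=\sum_i\mathbb I\{g_{l,i}>0\}(g'_{l,i})^2
$$
are i.i.d. with the law of $\|\sigma(g_l)\|^2$.

With probability $1-e^{-8m/L}$, all products of the $X_l$ over intervals are at most $C$, and $\|P_{\operatorname{supp}v}\,g'\|\le1$. Writing $\beta=\max_l\|w_l\|$, we have
$$
\|w_l\|^2\le X_l\|w_{l-1}\|^2+\|v_l\|^2+2\beta\sum_i|v_{l,i}g'_{l,i}|.
$$
Iterating gives $\beta^2\le C(1+2\beta)$, so $\beta\lesssim1$. The sum $\langle u,y\rangle=\sum_l\langle u_l,A_lw_{l-1}\rangle$ has total conditional variance at most $2\beta^2/m$. By (3), it is $O(L^{-1/2})$ outside a further event of probability $e^{-8m/L}$. A union bound over $\mathcal V^2$ proves (c). ∎

The next lemma controls signals that enter through unused columns.

**Lemma 2.** Fix $B\subseteq[N]$ and condition on $\iota$ and the columns of $\mathbf A$ in $B$. Let $D$ and $w$ be determined by this information, with $P_Bw=0$. For $t\ge m/L$, the conditional probability that $\max_{l\ge2}\|A_l\|\le4$ and the inequality
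$$
\|K_Dw\|_*\le C\big(\nu_0+\nu(D)\big)\frac{\sqrt t\,\|w\|}{s} \tag{4}
$$
fails is at most $e^{-t}$.

*Proof.* For $u\in\mathcal V$ let $b=M_D^\top u$. Then
$$
u^\top K_Dw=\sum_{l\ge2}\langle b_l,A_lw_{l-1}\rangle ,
$$
and $b_l$ depends only on $A_{l+1},\dots,A_L$. Reveal the layers from last to first. Since $P_Bw=0$, each summand is conditionally centered Gaussian with variance $2\|b_l\|^2\|w_{l-1}\|^2/m$.

Let $\beta=\max\{1,\max_l\|b_l\|\}$. It is at most $5^L$ when $\max_{l\ge2}\|A_l\|\le4$. Apply (3) with a union bound over $\mathcal V$ and over the at most $3L$ dyadic ranges of $\beta$. This gives $|u^\top K_Dw|\lesssim\beta\|w\|\sqrt{t/m}$ for all $u\in\mathcal V$, with the stated probability. Finally, (2) yields
$$
\beta\le1+\sqrt{\lceil m/s\rceil}\,\nu(D)\lesssim\sqrt{m/s}\,(\nu_0+\nu(D)).\qquad∎
$$

### A.2 Encoding the perturbed preactivations

**Lemma 3.** With probability at least $1-e^{-N/2}$, the following holds for every $D$ of excess at most one and every $S\subseteq[N]$ with $n=|S|\ge m/L$. If $\Phi$ consists of the rows of $M_D$ indexed by $S$ and $\mu=\sqrt{n/N}$, then
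$$
\det(I+\mu\Phi\Phi^\top)\le e^{8n}.
$$

*Proof.* Fix $D,S$ and write $M=M_D$. By the Cauchy–Binet formula, the determinant equals
$$
Z=\sum_{U\subseteq S}\ \sum_{|T|=|U|}\mu^{|U|}\det(M_{U,T})^2 .
$$

*First moment.* Each entry of $M$ is a sum of products of weights along paths whose non-final vertices lie in $D$. By the Lindström–Gessel–Viennot lemma, $\det M_{U,T}$ is the signed sum of these products over systems of vertex-disjoint paths from $T$ to $U$. Different systems have different edge sets, so their products are orthogonal in $L^2$. A system with $k$ edges contributes $(2/m)^k$ to the second moment.

Fix $U$ and the lengths $(k_u)_{u\in U}$ of the paths ending in $U$. Let $i_l$ be the number of their non-final vertices in layer $l$, so $\sum_li_l=\sum_uk_u$. These vertices must be distinct elements of $D$. Summed over $T$, the contribution is zero if some $i_l>m_l$, and otherwise at most
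$$
\prod_l\prod_{k=0}^{i_l-1}\frac{2(m_l-k)}m\le\exp\Big(\sum_li_l\Big(\frac{2m_l}m-1\Big)-\sum_l\frac{i_l(i_l-1)}m\Big).
$$
Each path occupies an interval of layers, so the first sum is at most $n$. For the second, use
$$
\frac{i(i-1)}m\ge\frac{i^2-1}{2m}\ge2\mu i-2\mu^2m-\frac1{2m}.
$$
The contribution is thus at most $\exp(3n+1-2\mu\sum_uk_u)$. Summing over lengths and over $U$, and using $\mu\le1$, we get
$$
\mathbb EZ\le e^{3n+1}\Big(1+\frac{\mu}{1-e^{-2\mu}}\Big)^n\le e^{6n}.
$$

*Higher moments.* Fix all matrices except $A_l$. Separating the indices in layers below $l$ from the rest gives
$$
M_{U,T}=\begin{pmatrix}B_1&0\\ XA_lY&B_2\end{pmatrix},
$$
where $B_1,B_2,X,Y$ are fixed. The determinant vanishes if $B_1$ has more rows than columns. Otherwise, orthogonal column operations on $B_1$ and row operations on $B_2$ reduce it to a constant times $\det(X'A_lY')$, with $X',Y'$ fixed.

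Its square is therefore distributed as a constant, possibly zero, times a product of independent variables $\chi_1^2\cdots\chi_k^2$ with $k\le m$. For an integer $q\geq1$ we have $\|\chi^2_i\|_{L^q}\le i+2q$. Hence, with respect to $A_l$, the $L^q$ norm of $\det(M_{U,T})^2$ exceeds its $L^1$ norm by a factor of at most
$$
\prod_{i\le m}\frac{i+2q}{i}\le(m+1)^{2q}.
$$
Minkowski's integral inequality lets us apply this successively to all layers. Taking $q=2L^2$ and using $m\ge L^5$, we obtain
$$
\|Z\|_{L^q}\le(m+1)^{4L^3}\,\mathbb EZ\le e^{7n}.
$$
Thus $\mathbb P(Z>e^{8n})\le e^{-qn}\le e^{-2N}$. There are at most $4^N$ pairs $(D,S)$. ∎

**Lemma 4.** For each $j\ge1$ there are a deterministic set $\Omega_j$ of codes, with $\log|\Omega_j|\lesssim\lambda n_j$, and a decoding rule $\hat z(D,\omega)\in\mathbb R^N$ with the following properties.

- (a) The coordinate $\hat z_i$ depends only on $\omega$, the first $i$ rows of $M_D$ and the first $i$ entries of $\iota$. Outside a set of at most $n_j$ indices specified by $\omega$, we have $\hat z_i=(M_D(\iota+\zeta^i))_i$, where $\zeta^i$ depends only on $\omega$ and the first $i-1$ rows of $M_D$.
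- (b) Suppose the event of Lemma 3 holds, $D$ has excess at most one, and $\|M_D\|\le L^2$. For every $\|\xi\|\le r$, some $\omega\in\Omega_j$ satisfies $\|\hat z(D,\omega)-M_D(\iota+\xi)\|_\infty\le2\tau_j$ and $\max_i\|\zeta^i\|\le\theta/L$.

*Proof.* Write $n=n_j$, $\tau=\tau_j$ and $\mu=\sqrt{n/N}$. A code consists of a set $S\subseteq[N]$ with $|S|\le n$ and a vector $y\in e^{-5}\tau\mathbb Z^S$ with $\|y\|\le L^2r$.

Let $n'=\min\{n,N\}$. There are at most $(eL^2)^{n'}$ sets. By a volume bound, each carries at most $(C2^jL^{3/2})^{n'}$ vectors. Hence $\log|\Omega_j|\lesssim n'(\lambda+j)\lesssim\lambda n$, where we use $n/N\gtrsim j$ when $j>4\lambda$.

Let $\phi_i$ be row $i$ of $M_D$. The decoder starts from $Q=I$, $\zeta=0$ and visits $i=1,\dots,N$. If $i\notin S$, it outputs $\langle\phi_i,\iota+\zeta\rangle$. If $i\in S$, it outputs $\langle\phi_i,\iota\rangle+y_i$ and updates
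$$
Q'=Q+\mu\phi_i\phi_i^\top,\qquad \zeta'=\zeta+\mu\big(y_i-\langle\phi_i,\zeta\rangle\big)(Q')^{-1}\phi_i .
$$
Since $M_D$ is lower triangular, (a) holds.

For (b), let $y_i$ be $\langle\phi_i,\xi\rangle$ rounded toward zero on the grid. If $n\ge N$, take $S=[N]$. Otherwise run the decoder, placing $i$ in $S$ exactly when $|y_i-\langle\phi_i,\zeta\rangle|>\tau$. This gives the required accuracy, and it remains to bound $|S|$ and $\zeta$.

Write $\|v\|_Q^2=v^\top Qv$. Expanding, and using $1-\mu\phi_i^\top(Q')^{-1}\phi_i=\det Q/\det Q'$, gives
$$
\|\xi-\zeta'\|_{Q'}^2=\|\xi-\zeta\|_Q^2+\mu(y_i-\langle\phi_i,\xi\rangle)^2-\mu(y_i-\langle\phi_i,\zeta\rangle)^2\frac{\det Q}{\det Q'} .
$$
Suppose $n$ updates occur. By Lemma 3 and the AM–GM inequality, their determinant ratios sum to at least $ne^{-8}$. Therefore
$$
0\le r^2+n\mu\tau^2(e^{-10}-e^{-8}).
$$
This is impossible, because $n\mu\tau^2\in[\theta^2/L^2,2\theta^2/L^2]$ while $r^2=\theta^2/(L^2\lambda^4)$. Thus $|S|<n$. The same identity gives $\|\xi-\zeta\|^2\le r^2+2e^{-10}\theta^2/L^2$ throughout, so $\|\zeta\|\le\theta/L$. ∎

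## B Proofs for Lipschitzness

We first treat additive perturbations of the preactivations.

**Proposition 1.** Fix $x$. With probability at least $1-e^{-cm/L}$, for every $\|\xi\|\le r$ the solution of
$$
z=\iota+\xi+\mathbf A\sigma(z) \tag{5}
$$
satisfies $\max_l\|\sigma(z_l)\|\le3$ and $\nu(\{i:z_i>0\})\le4\nu_0$.

*Proof.* Let $p_j=C_1\lambda n_j$, with $C_1$ so large that $|\mathcal V|\prod_{k\le j}|\Omega_k|^3\le e^{p_j}$. Let $q_j=2^{-j}\theta N$, and let $J$ be the largest integer with $2p_J\le q_J$. Then $p_J\asymp q_J$, and direct substitution gives
$$
2^J\asymp L^{3/8}\lambda^{-12/7},\qquad
\varepsilon_j:=\frac{\nu_0\sqrt{p_jq_j}}s\asymp L^{-1/16}2^{j/6},\qquad
\sum_{j\le J}\varepsilon_j\lesssim\lambda^{-2/7}. \tag{6}
$$

For every deterministic sequence of codes $\omega_j\in\Omega_j$, define
$$
\hat z^j=\hat z(D_{j-1},\omega_j),\qquad D_j=D_{j-1}\cup\{i:\hat z^j_i\ge5\tau_j\},\qquad\Delta_j=D_j\setminus D_{j-1}.
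$$
Steps 1 and 2 establish events that hold for all code sequences at once. Steps 3 and 4 are deterministic.

**Step 1: unused columns.** Fix $\omega_1,\dots,\omega_j$ and deterministic sets $B_0\subseteq\dots\subseteq B_j$. By triangularity, $D_0=B_0$ exactly when $B_0=\{i:(M_{B_0}\iota)_i\ge5\tau_0\}$. Together with Lemma 4(a), this shows that the event $\{D_k=B_k\text{ for all }k\le j\}$ depends only on $\iota$ and the columns in $B_{j-1}$.

We may therefore apply Lemma 2, with $D=D_j$, to the following vectors:

- $w=P_{\Delta_j\setminus\operatorname{supp}v}K_{D_{j-1}}v$ for $v\in\mathcal V$, with $t=2p_j$. Here we also condition on the columns in $\operatorname{supp}v$.
- $w=P_{\Delta_j}\hat z^j$, with $t=2p_j$.
- $w=P_{\Delta_j}\big(\hat z(D_{j-1},\omega)-\hat z(D_{j-1},\omega')\big)$ for $k>j$, $\omega\in\Omega_k$ and $\omega'\in\Omega_{k-1}$, with $t=2p_k$.

We have $\max_{l\ge2}\|A_l\|\le4$ with probability $1-e^{-cm}$. By the choice of $p_k$, inequality (4) then holds for all these vectors, all code sequences and all $j\le J$, with probability $1-e^{-cm/L}$.

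**Step 2: few predictions lie near zero.** Fix a code sequence. Let $\mathcal F_i$ be generated by the first $i$ rows of $\mathbf A$ and the first $i$ entries of $\iota$. Row $i$ of $M_D$ depends only on those rows and on $D\cap[i-1]$. By induction, $\hat z_i^j$ and the event $\{i\in D_j\}$ are $\mathcal F_i$-measurable.

Suppose $i$ lies in layer $l\ge2$ and outside the set specified by $\omega_j$. Then $\hat z_i^j$ equals $\zeta_i^i$ plus the inner product of neuron $i$'s row of $A_l$ with
$$
u^i=\big(P_{D_{j-1}}M_{D_{j-1}}(\iota+\zeta^i)\big)_{l-1}.
$$
Both $\zeta^i$ and $u^i$ are $\mathcal F_{i-1}$-measurable. Thus $\hat z_i^j$ is conditionally Gaussian with variance $2\|u^i\|^2/m$. In the first layer the variance is $2/m$.

Call such an index *regular* if this variance is at least $1/(8m)$. A regular index satisfies $|\hat z_i^j|\le20\tau_j$ with conditional probability $O(2^{-j}\theta)$. The number $Y$ of regular indices that do so therefore obeys $\mathbb Ee^Y\le e^{Cq_j}$. Hence $Y\lesssim q_j$ except with probability $e^{-q_j}\le e^{-2p_j}$. A union bound makes this hold for all code sequences and all $j\le J$.

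**Step 3: choosing the codes.** Work on these events and those of Lemmas 1 and 3, and fix $\|\xi\|\le r$. Put
$$
z^{-1}=\hat z^0=\bar z,\qquad z^j=M_{D_j}(\iota+\xi),\qquad\delta^j=z^j-z^{j-1}\quad(j\ge0).
$$
We choose the codes successively so that
$$
\nu(D_j)\le2\nu_0,\qquad\|\delta^j\|_*\le\tau_j,\qquad\|\hat z^j-z^{j-1}\|_\infty\le2\tau_j, \tag{7}
$$
and, for $j\ge1$,
$$
\#\{i:|\hat z_i^j|\le20\tau_j\}\lesssim q_j,\qquad|\Delta_j|\lesssim q_j. \tag{8}
$$
For $j=0$, Lemma 1 and (2) give $\|\delta^0\|_*=\|M_{D_0}\xi\|_*\lesssim\sqrt N\nu_0r/s\asymp\tau_0/\lambda$, so (7) holds.

Suppose the claims hold up to $j-1$. Since $|D_{j-1}\setminus D_0|/m\lesssim L\theta\ll1$, the set $D_{j-1}$ has excess at most one. By (2), $\|M_{D_{j-1}}\|\lesssim L^{3/2}\lambda\ll L^2$. Choose $\omega_j$ by Lemma 4(b). This gives the last part of (7).

Every layer of $M_{D_{j-1}}(\iota+\zeta^i)-\bar z$ has norm at most
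$$
\sqrt{2m}\,\|z^{j-1}-\bar z\|_*+L^2\|\zeta^i-\xi\|\le3\theta+2L\theta\le\tfrac14 .
$$
As $D_0\subseteq D_{j-1}$, Lemma 1(a) gives $\|u^i\|\ge1/4$. So all but $n_j\le q_j$ indices are regular, and the first part of (8) follows from Step 2.

For $i\in\Delta_j$ we have $\hat z_i^{j-1}<5\tau_{j-1}$, and hence
$$
5\tau_j\le\hat z_i^j\le16\tau_j+|\delta_i^{j-1}|.
$$
Fewer than $s\le q_j$ indices have $|\delta^{j-1}_i|>2\tau_j$. This proves $|\Delta_j|\lesssim q_j$, and also $\|P_{\Delta_j}\hat z^j\|\lesssim\tau_j\sqrt{q_j}$.

Next, (1) gives $(K_{D_j}-K_{D_{j-1}})v=K_{D_j}P_{\Delta_j}K_{D_{j-1}}v$ for $v\in\mathcal V$. The coordinates in $\Delta_j\cap\operatorname{supp}v$ contribute at most $2\nu_0\nu(D_j)$ in the norm $\sqrt s\|\cdot\|_*$. The others form the first vector of Step 1, whose norm is $O(\nu_0\sqrt{q_j/s})$ by (2). Since $\nu_0\le\varepsilon_j$, inequality (4) yields
$$
\nu(D_j)\le\nu(D_{j-1})+C\varepsilon_j\big(\nu_0+\nu(D_j)\big).
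$$
Iterating and using (6), we get $\nu_0+\nu(D_j)\le2\nu_0\prod_{1\le k\le j}(1-C\varepsilon_k)^{-1}\le3\nu_0$.

Finally, $\delta^j=K_{D_j}P_{\Delta_j}z^{j-1}$ by (1). Apply Lemma 4(b) to $D_{j-1}$ at every level $k>j$. This writes $P_{\Delta_j}z^{j-1}$ as $P_{\Delta_j}\hat z^j$ plus a telescoping series of vectors of the third type in Step 1. The term at level $k$ has norm $O(\tau_k\sqrt{q_j})$. Since $\tau_k\sqrt{p_k}$ decays like $2^{-k/3}$,
$$
\|\delta^j\|_*\lesssim\frac{\nu_0\sqrt{q_j}}s\sum_{k\ge j}\tau_k\sqrt{p_k}\lesssim\varepsilon_j\tau_j .
$$
By (6) this is at most $\tau_j$, which completes the induction.

**Step 4: the true activations.** Write $D=D_J$ and $\tau=\tau_J$. Let
$$
X=\bigcup_{j=0}^J\{i:|\delta_i^j|>\tau_j\},\qquad Y=\{i\notin X:|\hat z^J_i|\le5\tau\}.
$$
Then $|X|\le(J+1)s\lesssim q_J$ and $|Y|\lesssim q_J$. A neuron that entered $D$ at level $j$ satisfies $z_i^J\ge3\tau_j-\sum_{k\ge j}|\delta_i^k|$. A neuron outside $D$ satisfies $\hat z_i^J<5\tau$ and $|z_i^J-\hat z_i^J|\le2\tau+|\delta_i^J|$. Consequently, outside $X\cup Y$, we have $z_i^J\ge\tau$ on $D$ and $z_i^J\le-\tau$ off $D$.

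Define $\chi(y)=\sigma(y)-P_Dy$, which is $1$-Lipschitz in each coordinate. The same inequalities show that $\chi(z^J)$ vanishes outside $X\cup Y$, is at most $8\tau$ on $Y$, and satisfies $\|\chi(z^J)\|_*\le9\tau_0$. By (5),
$$
z-z^J=K_D\chi(z).
$$

Let $Z=\{i:|z_i-z_i^J|\ge\tau\}$. Take any $k\le N$ with $|Z\cap[k]|\le s$, and put $e=P_{[k]}(z-z^J)$. Triangularity gives $e=P_{[k]}K_DP_{[k]}\chi(z)$. Moreover,
$$
P_{[k]}\chi(z)=P_{[k]\cap X}\chi(z^J)+v,
$$
where $v$ is supported on $(X\cup Y\cup Z)\cap[k]$ and $|v_i|\le8\tau+|e_i|$. By (2) and (6),
$$
\|e\|_*\lesssim(J+1)\nu_0\tau_0+\frac{q_J\nu_0}s(\tau+\|e\|_*)\lesssim\lambda L^{-1/8}\tau+\varepsilon_J(\tau+\|e\|_*).
$$
Thus $\|e\|_*<\tau$. If $|Z|\ge s$, taking $k$ to be the $s$-th element of $Z$ would contradict this. Hence $|Z|<s$, and taking $k=N$ gives $\|z-z^J\|_*<\tau$.

The set $D^*=\{i:z_i>0\}$ differs from $D$ only on $X\cup Y\cup Z$. Equations (1) and (2) give $\nu(D^*)\le2\nu_0+C\varepsilon_J\nu(D^*)$, so $\nu(D^*)\le4\nu_0$. Also $\|z-\bar z\|_*\le3\tau_0$, so Lemma 1(a) gives $\|\sigma(z_l)\|\le2+C\theta\le3$. ∎

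*Proof of Theorem 1.* The sphere has an $r/8$-net of size $e^{O(d\lambda)}$. Since $m\ge CdL\lambda$, Proposition 1 holds at all its points with probability $1-e^{-cm/L}$. We may also assume $\sqrt{2/m}\,\|W^l(0)\|\le4$ for all $l\le L$.

For $W\in\mathcal W_0$, put $E_l=\sqrt{2/m}\,(W^l-W^l(0))$, so that $\sum_l\|E_l\|^2\le r^2/36$. Given $x$, take a nearest net point $x'$. The scaled preactivations of the first $L-1$ layers solve (5) for the input $x'$, with
$$
\xi_1=A_1(x-x')+E_1x,\qquad\xi_l=E_lh^{l-1}_W(x)\quad(2\le l<L),\qquad\xi_L=0 .
$$
Apply Proposition 1 successively to the truncations $(\xi_1,\dots,\xi_l,0,\dots,0)$. By induction, each has norm at most $r/2+r/2$, and $\|h_W^l(x)\|\le3$. If $D$ is the resulting active set, (2) shows that every block of $M_D$ has norm at most
$$
\Lambda=1+4\lceil m/s\rceil\nu_0\lesssim\sqrt L\,\lambda.
$$

Now move along the segment from $W$ to $\widetilde W$, which lies in $\mathcal W_0$. The preactivations are continuous and piecewise polynomial along it. Away from finitely many points, their derivatives in layers $l<L$ satisfy
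$$
\dot z=M_D\eta,\qquad \eta_l=E_l(P_D\dot z)_{l-1}+\dot E_lh^{l-1},
$$
where the first term of $\eta_1$ is absent. Therefore
$$
\max_{l<L}\|\dot z_l\|\le\Lambda\Big(\sqrt L\,r\max_{l<L}\|\dot z_l\|+3\sum_l\|\dot E_l\|\Big).
$$
Since $\Lambda\sqrt L\,r\le1/2$, the left side is at most $6\Lambda\sum_l\|\dot E_l\|$. The scaled last layer has norm at most $5$, so $\|\dot h^L\|\lesssim\Lambda\sum_l\|\dot E_l\|$. Integrating and using $\|a\|=\sqrt m$ proves the theorem. ∎

## C Proofs for Gradient Explosion

Let $H=L-1$ and $\kappa=c_1\rho^{4/7}$, where $c_1$ is a small absolute constant. Then $c_1L^{-3/2}\le\kappa\le c_1$. The constants in the conclusions of Lemmas 5 and 6 do not depend on $c_1$. In this appendix, "with high probability" means outside an event of probability at most $CLe^{-cm\kappa^2}+e^{-cm/L}\le e^{-c'm/L^3}$.

Let $h_0=x$, $z_l=A_lh_{l-1}$ and $h_l=\sigma(z_l)$. We now write $D_l=\{i:z_{l,i}>0\}$ and $P_l=P_{D_l}$, and let $\Pi_l$ be the projection onto $h_l^\perp$. With $l_0=\lceil\kappa^{-2/3}\rceil$, define
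$$
F_l=\{i:-\kappa/\sqrt m\le z_{l,i}<0\}\quad\text{for }l_0\le l<H,
$$
and $F_l=\emptyset$ otherwise. The proof of Lemma 1(a) and Chernoff's bound show that, with high probability,
$$
\|h_l\|\in[\tfrac12,2],\qquad|D_l|=(\tfrac12+O(\kappa))m,\qquad|F_l|\ge c\kappa m\ \ \text{for }l_0\le l<H.
$$

### C.1 Prescribing the activations

We use Gordon's inequality [12] in the following form. Let $X_{ij}$ and $Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EY_{ij}Y_{i'j'}$, where equality holds whenever $i=i'$. Then, for all thresholds $t_{ij}$,
$$
\mathbb P(\forall i\ \exists j:X_{ij}\ge t_{ij})\ge\mathbb P(\forall i\ \exists j:Y_{ij}\ge t_{ij}).
$$
By finite approximation, this extends to continuous processes and thresholds on compact index sets.

**Lemma 5.** With high probability, for every choice of sets $\Delta_l\subseteq F_l$ there are vectors $z'_1,\dots,z'_H$ such that $z'_l$ is positive on $D_l\cup\Delta_l$ and negative elsewhere, and
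$$
\|z'_l-z_l\|\lesssim\kappa,\qquad\|z'_l-A_lh'_{l-1}\|\lesssim\kappa^{7/4}.
$$
Here $h'_0=x$ and $h'_l=\sigma(z'_l)$.

*Proof.* It suffices to obtain weak sign inequalities, since an arbitrarily small change makes them strict.

Condition on $z_1,\dots,z_H$. For $2\le l\le H$, resample the action of $A_l$ on the direction $h_{l-1}$. This gives conditionally independent matrices $G_l$ with i.i.d. $\mathcal N(0,2/m)$ entries. With high probability,
$$
\|(A_l-G_l)u\|\lesssim|\langle h_{l-1},u\rangle|\quad\text{for all }u. \tag{9}
$$

Let $\theta_l=\min\{\kappa,\kappa^2(1+\sqrt\kappa)^{l-1}\}$, which equals $\kappa$ for $l\ge l_0$. For $e=(e_1,\dots,e_H)$ put $u_l=P_{D_l\cup\Delta_l}(z_l+e_l)-h_l$. Let $\mathcal K_\Delta$ consist of those $e$ for which, in every layer, $z_l+e_l$ has the required weak signs,
$$
\|e_l\|\le3\theta_l,\qquad\text{and}\qquad|\langle h_l,u_l\rangle|\le C\kappa^2 .
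$$
This set is compact and convex, and it contains $(-P_{\Delta_l}z_l)_l$. By (9) and $\theta_1=\kappa^2$, it is enough to find $e\in\mathcal K_\Delta$ with
$$
\max_{l\ge2}\|e_l-G_lu_{l-1}\|\lesssim\kappa^{7/4}. \tag{10}
$$

*An auxiliary problem.* Let $g_l,g'_l\sim\mathcal N(0,2I/m)$ be independent of each other and of the network. We claim that, with high probability, every $\mathcal K_\Delta$ contains a point satisfying
$$
\big\|e_l-\|u_{l-1}\|g_l\big\|\le\langle g'_{l-1},u_{l-1}\rangle+C\kappa^{7/4}\qquad(2\le l\le H). \tag{11}
$$

Put $t_{l,i}=|g_{l,i}|+|g'_{l,i}|+m^{-1/2}$ and $Q_l=\{i:|z_{l,i}|\le\kappa t_{l,i}\}$. Given $h_{l-1}$, the density of $z_{l,i}$ is $O(\sqrt m)$. Bernstein's inequality, applied jointly to $z,g,g'$, shows that with high probability all the following quantities are $O(\kappa)$:
$$
\sum_{i\in Q_l}t_{l,i}^2,\quad\|g_l\|^2-2,\quad\|P_lg_l\|^2-1,\quad\|P_lg'_l\|^2-1,\quad\langle g_l,P_lg'_l\rangle,\quad\langle h_l,g_l\rangle,\quad\langle h_l,g'_l\rangle .
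$$

Set $\epsilon=\kappa^{1/4}$. Define $z_l+e_l$ as the projection of $z_l+\theta_l(g_l+\epsilon P_lg'_l)$ onto the required orthant. A coordinate can be clipped or change sign only if $|z_{l,i}|\le\theta_lt_{l,i}$, and this inequality also holds throughout $F_l$. Hence
$$
e_l=\theta_l(g_l+\epsilon P_lg'_l+\delta_l),\qquad u_l=\theta_l(P_lg_l+\epsilon P_lg'_l+\delta'_l),
$$
where $\delta_l,\delta'_l$ are supported on $Q_l$ with coordinates bounded by $2t_{l,i}$. Their squared norms are $O(\kappa)$, as are their inner products with $g_l,g'_l,P_lg_l,P_lg'_l$ and $h_l$. It follows that $e\in\mathcal K_\Delta$ and
$$
\|u_l\|=\theta_l(1+O(\sqrt\kappa)),\qquad\langle g'_l,u_l\rangle=\theta_l(\epsilon+O(\kappa)).
$$
Since $\theta_{l-1}/\theta_l=1+O(\sqrt\kappa)$, we obtain
$$
\big\|e_l-\|u_{l-1}\|g_l\big\|=\theta_l\sqrt{\epsilon^2+O(\kappa)}=\theta_l\big(\epsilon+O(\kappa^{3/4})\big),
$$
and likewise $\langle g'_{l-1},u_{l-1}\rangle=\theta_l(\epsilon+O(\kappa^{3/4}))$. This proves (11).

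*Comparison.* Let $b=(b_2,\dots,b_H)$ range over $\sum_l\|b_l\|\le1$, and let $\gamma_l\sim\mathcal N(0,2/m)$ be independent. With outer index $(\Delta,b)$ and inner index $e\in\mathcal K_\Delta$, define
$$
X=\sum_l\big(\langle b_l,G_lu_{l-1}\rangle+\gamma_l\|b_l\|\|u_{l-1}\|\big),\qquad
Y=\sum_l\big(\|u_{l-1}\|\langle b_l,g_l\rangle+\|b_l\|\langle g'_{l-1},u_{l-1}\rangle\big).
$$
At two indices, the covariance of $X$ minus that of $Y$ is
$$
\frac2m\sum_l\big(\|b_l\|\|\tilde b_l\|-\langle b_l,\tilde b_l\rangle\big)\big(\|u_{l-1}\|\|\tilde u_{l-1}\|-\langle u_{l-1},\tilde u_{l-1}\rangle\big).
$$
This is nonnegative, and it vanishes when $b=\tilde b$.

By (11), with high probability every $(\Delta,b)$ admits an $e$ with $Y\ge\sum_l\langle b_l,e_l\rangle-C\kappa^{7/4}$. Apply Gordon's inequality conditionally on $z$ and then average. The same statement follows for $X$. With high probability $\max_l|\gamma_l|\le\kappa$, and $\|u_l\|\le3\kappa$ on $\mathcal K_\Delta$. Thus, for every $\Delta$,
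$$
\max_b\min_{e\in\mathcal K_\Delta}\sum_l\langle b_l,e_l-G_lu_{l-1}\rangle\lesssim\kappa^{7/4}.
$$
The objective is affine in each variable and both sets are compact and convex. The minimax theorem [6] lets us exchange the maximum and minimum, which gives (10). ∎

### C.2 Choosing activations that amplify a tangent vector

**Lemma 6.** With high probability there are sets $\Delta_l\subseteq F_l$ and a unit vector $v_1$ supported on $D_1$ such that the vectors $v_l=P_{D_l\cup\Delta_l}A_lv_{l-1}$ are nonzero and satisfy
$$
\|v_H\|\ge c\exp(c\kappa^{2/3}L),\qquad|\langle v_l,h_l\rangle|\lesssim\kappa^{1/3}\|v_l\|\quad(l\le H).
$$

*Proof.* Choose a unit vector $b_H$, depending only on $z_H$, that is supported on $D_H$ and orthogonal to $h_H$. Going backwards, define
$$
\beta_l=A_{l+1}^\top b_{l+1},\qquad b_l=P_l\beta_l/\|P_l\beta_l\|.
$$
Inductively $\langle\beta_l,h_l\rangle=\langle b_{l+1},z_{l+1}\rangle=0$, so $b_l\perp h_l$. Given the forward pass and the later $\beta$'s, we have $\beta_l\sim\mathcal N(0,2\Pi_l/m)$. Hence $\|P_l\beta_l\|=1+O(\kappa)$ with high probability. The coordinates of $\beta_l$ in $F_l$ are conditionally independent $\mathcal N(0,2/m)$ variables.

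Each of these steps reveals a linear function of one Gaussian matrix, in a direction determined by earlier steps. Conditionally on both passes, we can therefore write
$$
A_l=\frac{z_lh_{l-1}^\top}{\|h_{l-1}\|^2}+b_l\beta_{l-1}^\top+(I-b_lb_l^\top)\widetilde G_l\Pi_{l-1}\qquad(2\le l\le H), \tag{12}
$$
where the $\widetilde G_l$ are independent with i.i.d. $\mathcal N(0,2/m)$ entries.

Start from $v_1=b_1$ and $\Delta_1=\emptyset$. Given $v_{l-1}$, put $y_l=A_lv_{l-1}$ and choose
$$
\Delta_l=\{i\in F_l:\beta_{l,i}y_{l,i}>0\}.
$$
Let $\alpha_l=\langle b_l,v_l\rangle$, $\Gamma_l=\|\Pi_lv_l\|$ and $\mu_l=\langle h_l,v_l\rangle/\|h_l\|^2$. Then $\alpha_1=\Gamma_1=1$ and $\mu_1=0$. By (12),
$$
y_l=\mu_{l-1}z_l+\alpha_lb_l+\Gamma_{l-1}(I-b_lb_l^\top)g_l,
$$
where $g_l\sim\mathcal N(0,2I/m)$ is independent of both passes and of the earlier steps.

The matrix $\Pi_lP_l(I-b_lb_l^\top)$ is an orthogonal projection of rank $|D_l|-2$, and its range is orthogonal to $b_l$. Since $\Gamma_l\ge\|\Pi_lP_ly_l\|$, with high probability
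$$
\Gamma_l^2\ge\alpha_l^2+(1-C\kappa)\Gamma_{l-1}^2,\qquad|\mu_l-\mu_{l-1}|\le C\kappa\Gamma_{l-1}. \tag{13}
$$

Next,
$$
\alpha_{l+1}=\langle\beta_l,v_l\rangle=\|P_l\beta_l\|\alpha_l+\sum_{i\in F_l}\sigma(\beta_{l,i}y_{l,i}).
$$
On $F_l$ we have $y_{l,i}=\mu_{l-1}z_{l,i}+\Gamma_{l-1}g_{l,i}$, and the terms $\mu_{l-1}z_{l,i}$ all have the same sign. The last sum is therefore at least
$$
\Gamma_{l-1}\min_{\pm}\sum_{i\in F_l}\sigma(\pm\beta_{l,i})\,\sigma(\pm g_{l,i}).
$$
For $l_0\le l<H$, Bernstein's inequality and $|F_l|\ge c\kappa m$ show that this minimum is at least $c\kappa$ with high probability. Thus all $\alpha_l$ are nonnegative and
$$
\alpha_{l+1}\ge(1-C\kappa)\alpha_l+c\kappa\Gamma_{l-1}\qquad(l_0\le l<H). \tag{14}
$$

Let $k=\lceil C_2\kappa^{-2/3}\rceil\ge l_0$, with $C_2$ a large constant. For small $c_1$ we have $(1-C\kappa)^{3k}\ge1/2$. By (13), $\Gamma$ loses at most a factor of two over any $3k$ layers.

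Suppose $l+3k\le H$. Summing (14) over the layers $l+k,\dots,l+2k-1$ gives $\alpha_{l'}\ge c\kappa k\Gamma_l/4$ for $l+2k\le l'\le l+3k$. Then (13) gives
$$
\Gamma_{l+3k}^2\ge\frac k2\Big(\frac{c\kappa k}4\Big)^2\Gamma_l^2\ge4\Gamma_l^2
$$
by the choice of $C_2$. Hence $\Gamma_{l'}\ge\frac14\,2^{(l'-l)/(3k)}\Gamma_l$ for all $l\le l'\le H$. This proves the bound on $\|v_H\|$. With (13), it also gives
$$
|\mu_l|\le C\kappa\sum_{l'<l}\Gamma_{l'}\lesssim\kappa k\Gamma_l\lesssim\kappa^{1/3}\|v_l\|.\qquad∎
$$

*Proof of Theorem 2.* Take $\Delta_l$ and $v_l$ from Lemma 6. Lemma 5 holds for all choices of sets at once, so it supplies corresponding vectors $z'_l$ and $h'_l$. Put $\xi_l=z'_l-A_lh'_{l-1}$.

Since $\|h'_l-h_l\|\lesssim\kappa$, the cosine of the angle between $h'_l$ and $v_l$ is $O(\kappa^{1/3})$. The component $w_l$ of $h'_l$ orthogonal to $v_l$ therefore has norm at least $1/4$. Define
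$$
E_1=\xi_1x^\top,\qquad E_l=\frac{\xi_lw_{l-1}^\top}{\|w_{l-1}\|^2}\quad(2\le l\le H).
$$
These matrices have rank at most one, and their norms are at most $C\kappa^{7/4}\le\rho$ when $c_1$ is small. They satisfy $(A_l+E_l)h'_{l-1}=z'_l$, and $E_lv_{l-1}=0$ for $l\ge2$.

The last layer is independent of this construction. Let $P$ project onto the positive coordinates of $A_Lh'_H$. With high probability there are at least $m/4$ of them, no coordinate vanishes, and $\|A_L\|\le4$. The symmetric initialization gives $a^\top PA_L=0$. Let $w$ be the unit vector along the component of $v_H$ orthogonal to $h'_H$, and set
$$
E_L=\rho\,\frac{Pa}{\|Pa\|}\,w^\top,\qquad W^l=W^l(0)+\sqrt{m/2}\,E_l\quad(l\le L).
$$
The first assertion holds by construction. Because $E_Lh'_H=0$, we have $f_W(x)=a^\top PA_Lh'_H=0$, and every hidden layer moves by $O(\kappa)$. This proves the second assertion.

No preactivation vanishes, so $f_W(x)$ is differentiable at $W$. Move $W^1$ in the unit direction $v_1x^\top$. The derivative of $h_W^l(x)$ is $\sqrt{2/m}\,v_l$ for $l\le H$, and the derivative of the output is
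$$
\sqrt{2/m}\;a^\top P(A_L+E_L)v_H=\sqrt{2/m}\,\rho\,\|Pa\|\,\langle w,v_H\rangle\gtrsim\rho\|v_H\|.
$$
Since $\kappa^{2/3}\asymp\rho^{8/21}$, Lemma 6 gives the third assertion. ∎
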